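# Convex Estimation of Nonconvex Panel Data Models with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear-norm regularization leaves a panel model with interactive fixed effects nonconvex whenever the loss is nonconvex. We remove this remaining nonconvexity for bounded losses whose population excess risk is comparable to the squared distance from the truth on a compact parameter set. Units are independent, periods are exponentially mixing, and factors may be arbitrarily weak. Write $n=\min(N,T)$. For sufficiently smooth losses and fixed rank, one convex program of polynomial size has mean squared error $O(1/n)$ with independent observations, which is the minimax rate. Mixing costs one logarithm. This covers random coefficients logit with continuous regressors and a nonzero mean coefficient. Given a fixed rank bound, $O(\log n)$ convex programs attain the rate $1/n$ for Lipschitz losses and $n^{-2/3}$ for maximum score, up to logarithms. Finally, polynomial-time consistency holds for every loss in our class under any rank bound $n^{o(1)}$. If noisy sparse parity is hard, then for each $\kappa\in(0,1)$ it fails at rank $n^{\kappa}$ for some analytic likelihood.

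## 1 Introduction

Interactive fixed effects let units respond differently to common shocks, but they make estimation a nonconvex problem. One source of nonconvexity is the rank constraint. Replacing it by a nuclear-norm penalty gives a convex program for least squares, logit, probit and quantile regression.

A second source is the loss itself. Random coefficients models, censored regression and maximum score all have nonconvex criteria. Yao (2025) develops a theory for nonconvex Lipschitz losses and shows that the *global minimizer* of the nuclear-norm penalized criterion converges at a nearly optimal rate. That criterion is a nonconvex function of $NT$ incidental parameters, and the algorithm proposed for it is not shown to find a global minimizer. Zeleneev and Zhang (2026) point out this difficulty and restrict attention to convex losses for that reason.

This paper shows that convex programming reaches the same statistical accuracy with no convexity of the sample or population loss. We replace the parameter of each cell $(i,t)$ by a probability distribution, which makes the criterion linear. We then penalize the nuclear norms of a whole family of matrices formed from these distributions. Throughout, the loss is bounded and the population excess risk is comparable to the squared distance from the truth.

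We make three contributions. First, for sufficiently smooth losses and fixed rank, a single convex program attains the minimax rate under independence and loses one logarithm under mixing (Theorem 1). It needs no starting value and no condition on factor strength. For analytic losses it needs no information about the rank. Any subset of the parameters may have a factor structure, including the variances of random coefficients.

Second, given a fixed bound on the rank, logarithmically many convex programs handle losses that are only Hölder continuous in mean square (Theorem 2). This includes discontinuous losses, which lie outside Yao's theory even when computation is free. For maximum score we obtain the optimal cube-root rate up to logarithms.

Third, we locate the number of factors at which nonconvexity becomes a real obstacle (Theorem 3). With $n^{o(1)}$ factors, every model in our class can be estimated consistently in polynomial time. With $n^{\kappa}$ factors, this fails under a standard hardness conjecture, in a model where the nuclear-norm penalized global minimizer remains consistent.

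Our results concern the joint error in the common parameters and the effects, which is the first step in Yao's procedure. We do not derive limiting distributions or report simulations.

Three literatures are relevant. The first concerns interactive effects. Bai (2009) and Chen, Fernández-Val and Weidner (2021) study rank-constrained estimators. Moon and Weidner (2018), Feng (2019) and Zeleneev and Zhang (2026) give convex relaxations for convex losses. We use the decomposability argument of Negahban and Wainwright (2011), which is standard in this work.

The second concerns guarantees for nonconvex optimization. Loh and Wainwright (2015) control all stationary points under restricted convexity conditions on the gradient. Cui and Xu (2026) treat general smooth low-rank problems from an initial value in a local basin. Approximation schemes for dense problems (Arora, Karger and Karpinski, 1999) need no initial value, but their cost is exponential in the inverse accuracy. Our lower bound follows the practice of reducing from noisy parity, as in Daniely (2016) and Bangachev et al. (2024).

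The third concerns lifting. Linearizing a problem by passing to measures is an old idea, used for example by Lasserre (2001) and Pock et al. (2010). The closest construction is that of Bandeira, Chen and Singer (2015), who relax pairwise problems over compact groups through Fourier coefficient matrices and positivity constraints. Polynomial liftings of data matrices appear in Ongie et al. (2017). What is new here, to our knowledge, is a choice of penalties under which lifting preserves the statistical rate for general low-rank M-estimation.

Section 2 gives the model, Section 3 the estimators, and Section 4 the results. Section 5 concludes. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For a multi-index $k$, $|k|=\sum_jk_j$. The symbols $c,C,\lesssim,\asymp$ involve positive constants that do not depend on $N,T$. Set
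$$n=N\wedge T,\qquad \tau=\log(NT)/\sqrt n .$$

## 2 Model

We observe $W_{it}=(Y_{it},X_{it})$ for $i\le N$ and $t\le T$. Cell $(i,t)$ has parameter
$$\eta_{it}=(\theta,\pi_{it})\in H=[-1,1]^d,\qquad d=p+q .$$
Here $\theta\in\mathbb R^p$ is common to all cells, $\pi_{it}\in\mathbb R^q$, and $p\ge0$, $q\ge1$ are fixed. We call any such array $\eta$ *admissible*. Let $\Pi$ be the $qN\times T$ matrix with blocks $\pi_{it}$.

The true array $\eta_0$ is admissible and satisfies
$$\pi_{0,it}=\Lambda_{0i}f_{0t},\qquad \Lambda_{0i}\in\mathbb R^{q\times r},\quad f_{0t}\in\mathbb R^r .$$
Equivalently, $\operatorname{rank}\Pi_0\le r$. All probabilities are conditional on the effects. Any parameter box can be rescaled to $H$ at the cost of one additional factor.

For a known loss $\ell$, define
$$\mathcal L_{NT}(\eta)=\frac1{NT}\sum_{i,t}\ell(W_{it};\eta_{it}),\qquad \mathcal E(\eta)=\mathbb E\mathcal L_{NT}(\eta)-\mathbb E\mathcal L_{NT}(\eta_0).$$
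We measure error by
$$\rho^2(\eta,\eta_0)=\|\theta-\theta_0\|^2+\frac1{NT}\|\Pi-\Pi_0\|_F^2 .$$
Yao (2025) takes $q=1$ and studies the global minimizer of
$$\mathcal L_{NT}(\eta)+\nu\|\Pi\|_*/\sqrt{NT}.\tag{2.1}$$

### 2.1 Examples

In each example the regressors are bounded, the parameters lie in a box, and the constants are uniform in $(i,t)$. The law of $X_{it}$ may otherwise depend freely on the effects. We drop the cell subscripts.

**Example 1 (Random coefficients logit).** Let $\Psi$ be the logistic distribution function, and
$$\mathrm P(Y=1\mid X=x)=\mathbb E\,\Psi(\pi+x'\beta),\qquad\beta\sim\mathcal N(\bar\beta,\Sigma).$$
The loss is the negative log-likelihood. Any coordinates of $(\bar\beta,\Sigma,\pi)$ may be cell-specific. Assume that $\bar\beta\ne0$ and $\Sigma$ is positive definite throughout the box. Assume also that $X$ has density at least $c$ on some ball of radius $c$.

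**Example 2 (Censored median regression; Powell, 1984).** Let $Y=\max\{0,V+\varepsilon\}$ with $V=X'\theta_0+\pi_0$. The loss is $|Y-\max\{0,X'\theta+\pi\}|-|Y|$. Given $X$, the error has median zero and a bounded density that is at least $c$ on $[-c,c]$. With $\tilde X=(X',1)'$, assume $\mathbb E[1\{V\ge c\}\tilde X\tilde X']\succeq cI$.

**Example 3 (Maximum score; Manski, 1975).** Let $Y=1\{V\ge\varepsilon\}$ with $V=X_1+X_2'\theta_0+\pi_0$ and an unknown error distribution. The loss is $(1-2Y)1\{X_1+X_2'\theta+\pi\ge0\}$. Assume
$$c\le\{2\mathrm P(Y=1\mid X)-1\}/V\le C .$$
Given $X_2$, the density of $X_1$ is bounded, and it is at least $c$ on an interval containing every possible value of $-X_2'\theta-\pi$. With $\tilde X=(X_2',1)'$, assume $\mathbb E[\tilde X\tilde X']\succeq cI$.

## 3 Estimation

All our estimators use one construction. Fix a finite set of *labels* $U=U_\theta\times U_\pi\subset\mathbb R^d$ and a *center* $\gamma$, which is an array of vectors in $\mathbb R^d$ with a common $\theta$-component. In cell $(i,t)$, label $u$ stands for the point $\eta_{it}(u)$ obtained by projecting $\gamma_{it}+u$ onto $H$.

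Let $\mathcal Z$ be the polytope of families $Z=(Z^u)_{u\in U}$ of $N\times T$ matrices such that
$$Z^u_{it}\ge0,\qquad\sum_uZ^u_{it}=1,\qquad\sum_{u_\pi}Z_{it}^{(u_\theta,u_\pi)}\ \text{ does not depend on }(i,t).$$
Thus each cell carries a distribution, and all cells share one marginal for $\theta$. For a convex penalty $J$, we solve
$$\min_{Z\in\mathcal Z}\ \mathcal L(Z)+\nu J(Z),\qquad \mathcal L(Z)=\frac1{NT}\sum_{i,t,u}Z^u_{it}\,\ell(W_{it};\eta_{it}(u)).\tag{3.1}$$
Let $\hat Z$ be any feasible point whose objective is within $1/n$ of the minimum. Its *mean* is the admissible array $\bar\eta_{it}=\sum_u\hat Z^u_{it}\eta_{it}(u)$.

The function $\mathcal L$ is linear. Each $J$ below is a sum of polynomially many nuclear norms of linear functions of $Z$. Hence, given the loss values, (3.1) is a convex program of polynomial size, and standard methods find $\hat Z$ in polynomial time. The degree of the polynomial depends only on $d$.

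### 3.1 Smooth Losses: Moment Regularization

Take $\gamma=0$ and $U=\{-1,-1+1/n,\ldots,1\}^d$. For $k\in\mathbb N_0^d$, let $\phi_k(u)=\prod_j\cos(k_j\arccos u_j)$ be the tensor Chebyshev polynomial. Given positive weights $\omega_k$, set
$$M_k(Z)=\sum_u\phi_k(u)Z^u,\qquad J(Z)=\frac1{\sqrt{NT}}\sum_{1\le|k|\le\sqrt n}\omega_k\|M_k(Z)\|_* .\tag{3.2}$$
The estimator $\hat\eta$ is the mean of $\hat Z$.

The higher moments matter. When $p=0$, penalizing only the first moments merely replaces each sample loss by its convex envelope, which can change the population minimizer.

### 3.2 Nonsmooth Losses: Iterative Estimation

Fix a rank bound $R$, a number $\delta\in(0,1)$, and the exponent $\alpha$ of Assumption 4 below. Let $G$ consist of zero and the numbers $\pm\tau(1+\delta)^j$, $j=0,1,\ldots$, of absolute value at most $NT$. Take
$$U=G^d,\qquad J(Z)=\frac1{\sqrt{NT}}\sum_u\|u\|^\alpha\|Z^u\|_* .\tag{3.3}$$
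There are only $O(\log^d(NT))$ labels.

**Step 1.** Set $\gamma^{(0)}=0$.

**Step 2.** Solve (3.1) with center $\gamma^{(m)}$, and compute the mean $(\bar\theta,\bar\Pi)$.

**Step 3.** Write a best rank-$R$ approximation of $\bar\Pi$ as $\Lambda F'$ with $F'F=I_R$. Round the entries of $\bar\theta,\Lambda,F$ toward zero to multiples of $(NT)^{-2}$. With these rounded values, set $\gamma^{(m+1)}=(\bar\theta,\Lambda F')$.

**Step 4.** After $\lceil\log_2n\rceil$ rounds of Steps 2 and 3, report the last center as $\tilde\eta$.

### 3.3 A Growing Number of Factors

For a rank bound $R\ge1$ that may grow, put
$$K=1\vee\left\lfloor\frac{\log n}{2q\log(R+1)}\right\rfloor .$$
Take $\gamma=0$, $U=\{-1,-1+2/K,\ldots,1\}^d$, $\nu=\tau$, and $J(Z)=(NT)^{-1/2}\sum_u\|Z^u\|_*$. Let $\check\eta$ be the mean of $\hat Z$.

## 4 Theoretical Results

**Assumption 1 (Sampling).**
(i) The sequences $(W_{it})_t$ are independent across $i$. Their $\beta$-mixing coefficients at lag $s$ are at most $Ce^{-\mu s}$ for some $\mu>0$.
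(ii) $n\to\infty$ and $\log(NT)\lesssim\log n$.
(iii) $|\ell(w;\eta)|\le B$ for all $w$ and all $\eta\in H$.

**Assumption 2 (Identification).** For constants $0<\underline c\le\overline c$ and every admissible $\eta$,
$$\underline c\,\rho^2(\eta,\eta_0)\le\mathcal E(\eta)\le\overline c\,\rho^2(\eta,\eta_0).$$

Stationarity is not required. A function of $w$ alone may be subtracted from the loss before checking (iii).

Assumption 2 restricts the height of the population risk and allows it to have many local minima. It holds when each cell's risk has a well-separated minimum at $\eta_{0,it}$ and is comparable to a quadratic nearby, uniformly over cells. Like Yao's identification condition, it requires regressors to have some idiosyncratic variation. Yao allows unbounded losses and imposes quadratic growth only on a cone, so the two sets of assumptions are not nested.

Define the lifted risk and the *spread* of $Z$ by
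$$\mathcal E(Z)=\mathbb E\mathcal L(Z)-\mathbb E\mathcal L_{NT}(\eta_0),\qquad S^2(Z)=\frac1{NT}\sum_{i,t,u}Z^u_{it}\|\eta_{it}(u)-\eta_{0,it}\|^2,$$
where the expectation holds $Z$ and $\gamma$ fixed.

**Lemma 1.** *Under Assumption 2, for every center and every $Z\in\mathcal Z$ with mean $\bar\eta$,*
$$\underline c\,S^2(Z)\le\mathcal E(Z)\le\overline c\,S^2(Z),\qquad\rho(\bar\eta,\eta_0)\le S(Z).$$

Below, "with high probability" means with probability at least $1-C/(NT)$ for all large $n$. Constants depend only on $d$, the constants in the assumptions, the tuning constants, and the rank bound when it is fixed. In particular, they do not depend on the singular values of $\Pi_0$.

### 4.1 Smooth Losses

**Assumption 3 (Smoothness).** The loss has an expansion $\ell(w;\eta)=\sum_ka_k(w)\phi_k(\eta)$ with $|a_k(w)|\le L\omega_k$ for $k\neq0$, and
$$A=\sum_{k\ne0}\omega_k|k|^2\binom{|k|+r}{r}^{1/2}<\infty .$$

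If $\ell(w;\cdot)$ is analytic and uniformly bounded on a fixed complex neighborhood of $H$, its coefficients decay geometrically. Then $\omega_k=e^{-\sqrt{|k|}}$ works for every fixed $r$. If the loss has uniformly bounded derivatives up to order $s>d+2+r/2$, integration by parts shows that $\omega_k=|k|^{-s}$ works.

**Theorem 1 (One convex program).** *Let Assumptions 1–3 hold with $r$ fixed. Set $b_{NT}=1$ if all cells are independent, and $b_{NT}=\log(NT)$ otherwise. There is a constant $c_0$, not depending on $r$, such that for $\nu=c_\nu\sqrt{b_{NT}/n}$ with fixed $c_\nu\ge c_0$, with high probability,*
$$\rho^2(\hat\eta,\eta_0)\lesssim b_{NT}/n .$$

Two facts drive the proof. Every polynomial moment matrix of the truth has low rank. Also, because $Z$ is nonnegative, the spread bounds the error in all moment matrices at once. By Lemma 1, the *linear* function $\mathcal E(Z)$ therefore dominates the *squared* error of each moment matrix. This supplies the curvature that the nuclear-norm argument needs.

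For comparison, Yao's bound for the global minimizer of (2.1), with $N\asymp T$, is $\log^2(NT)/n$ times a slowly diverging factor.

### 4.2 Nonsmooth Losses

**Assumption 4 (Mean-square continuity).** For some $\alpha\in(0,1]$, all cells, and all $\eta,\eta'\in H$,
$$\mathbb E\{\ell(W_{it};\eta)-\ell(W_{it};\eta')\}^2\le B^2\|\eta-\eta'\|^{2\alpha}.$$

No continuity of the sample loss and no entropy condition is imposed.

**Theorem 2 (Nonsmooth losses).** *Let Assumptions 1, 2 and 4 hold, with $r\le R$ and $R$ fixed. There are $\delta_0,c_0>0$ such that, for fixed $\delta\le\delta_0$ and $\nu=c_\nu\tau$ with fixed $c_\nu\ge c_0$, with high probability,*
$$\rho^2(\tilde\eta,\eta_0)\lesssim\left(\frac{\log^4(NT)}{n}\right)^{1/(2-\alpha)}.$$

Each round only has to approximate the current error to a fixed *relative* accuracy. A low-rank error matrix admits such an approximation with $O(\log(NT))$ types of rows and columns, however small or concentrated the error is.

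**Proposition 1 (Examples).** *Examples 1–3 satisfy Assumptions 1(iii) and 2. Example 1 satisfies Assumption 3 for every fixed $r$ with $\omega_k=e^{-\sqrt{|k|}}$. Examples 2 and 3 satisfy Assumption 4 with $\alpha=1$ and $\alpha=1/2$, respectively.*

**Proposition 2 (Optimality).** *There are submodels of Examples 1 and 3, with independent cells and $r=1$, on which every estimator has worst-case risk $\mathbb E\rho^2\gtrsim n^{-1}$ and $\mathbb E\rho^2\gtrsim n^{-2/3}$, respectively.*

Thus Theorem 1 is rate optimal under independence. Theorem 2 is rate optimal up to logarithms at $\alpha=1$ and $\alpha=1/2$.

### 4.3 The Limit of Tractability

For $x\in\{\pm1\}^r$ and $D\subset\{1,\ldots,r\}$, write $\chi_D(x)=\prod_{j\in D}x_j$. In the noisy $s$-parity problem we observe pairs $(D_t,y_t)$, where the $D_t$ are independent uniform $s$-subsets. Under the null, the $y_t$ are independent fair signs. Under the alternative, $y_t=e_t\chi_{D_t}(x)$, where $x$ is uniform and the $e_t$ are independent signs with mean $1/2$.

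**Hypothesis SP.** For every $a>1$ and all sufficiently large fixed $s$, no randomized polynomial-time test based on $\lceil r^a\rceil$ pairs has both error probabilities tending to zero as $r\to\infty$.

This is a weak form of a standard unproved conjecture originating with Feige (2002) and Alekhnovich (2003). Hardness is expected whenever $s>2a$. See Bangachev et al. (2024) for evidence.

**Theorem 3 (Growing rank).**

*(i) Under Assumptions 1 and 2 alone, for any sequence $R\ge r\vee1$, with high probability,*
$$\rho^2(\check\eta,\eta_0)\lesssim\frac{\log(R+1)}{\log n}.$$
*In particular, $\check\eta$ is consistent if $R=n^{o(1)}$.*

*(ii) Assume Hypothesis SP, and fix $\kappa\in(0,1)$. There is a binary choice model with $N=T=n$, independent cells and an analytic log-likelihood, satisfying Assumptions 1 and 2, in which no randomized polynomial-time estimator achieves*
$$\sup_{\operatorname{rank}\Pi_0\le n^\kappa}\mathbb E\rho^2\to0.\tag{4.1}$$
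*In this model, the global minimizer of (2.1) with $\nu=n^{-(1+\kappa)/4}$ does achieve (4.1).*

Under Hypothesis SP, subpolynomial rank is therefore the boundary for a method that is to work for all identified losses in polynomial time.

## 5 Conclusion

For bounded losses with quadratic identification and a fixed number of factors, nonconvexity does not obstruct estimation. Smooth losses require one convex program, and mean-square Hölder losses require logarithmically many. Under Hypothesis SP, an obstruction does appear when the number of factors grows polynomially.

Two questions remain. The grid in Section 3.1 was chosen for the proof and is large when $d$ is large, so an efficient implementation is needed. It is also open whether the slow rate in Theorem 3(i) can be improved without further assumptions.

# Appendix

## A Preliminaries

Split each row into consecutive blocks of length $b=\lceil2\mu^{-1}\log(NT)\rceil$, the last possibly shorter. Berbee's (1987) lemma replaces a block by a copy that has the same law and is independent of the earlier blocks of the same parity. The copy differs from the original with probability at most $Ce^{-\mu b}$.

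Applying this to all blocks gives an array whose odd blocks are mutually independent, across rows as well, and likewise for the even blocks. It equals the data except with probability $C/(NT)$. We work with this array from now on. For independent cells, take $b=1$.

We use two standard inequalities.

*Talagrand's inequality* (Massart, 2000). Let $X_j(\cdot)$ be independent centered separable processes with $|X_j|\le M$ and $\sup_z\sum_j\operatorname{Var}X_j(z)\le\sigma^2$. Put $D=\sup_z|\sum_jX_j(z)|$. With probability at least $1-e^{-x}$,
$$D\le2\mathbb ED+C(\sigma\sqrt x+Mx).\tag{A.1}$$

*Matrix Bernstein* (Tropp, 2015, Theorem 6.1.1). Let $Y_j$ be independent centered $d_1\times d_2$ matrices with $\|Y_j\|\le M$. Put $v=\|\sum_j\mathbb EY_jY_j'\|\vee\|\sum_j\mathbb EY_j'Y_j\|$. Then
$$\mathbb E\Big\|\sum_jY_j\Big\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac13M\log(d_1+d_2).\tag{A.2}$$

**Lemma A.1.** *If $|g_{it}|\le1$, the matrix $\Xi$ with entries $g_{it}(W_{it})-\mathbb Eg_{it}(W_{it})$ satisfies $\|\Xi\|/\sqrt{NT}\le C\sqrt{b/n}$ with probability at least $1-2e^{-(N+T)}$.*

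**Proof.** Keep only the blocks of one parity. For unit vectors $x,y$, the form $x'\Xi y$ is a sum of independent centered terms, one for each row $i$ and time block $I$. Each is bounded by $2\sqrt b\,|x_i|\|y_I\|$. Hoeffding's inequality gives $\mathrm P(x'\Xi y>z)\le e^{-z^2/(8b)}$.

The spectral norm is at most twice the maximum over $1/4$-nets of the two spheres, which have at most $9^{N+T}$ pairs. Take $z^2=8b(N+T)(1+\log9)$ and add the two parities. ∎

**Lemma A.2.** *(i) If $g$ is a polynomial of degree at most $m$, the matrix $[g(\pi_{0,it})]$ has rank at most $\binom{m+r}{r}\le(r+1)^m$.*

*(ii) If $\operatorname{rank}M^0\le m$ and $\Delta=M-M^0$, then*
$$\|\Delta\|_*+\|M^0\|_*-\|M\|_*\le2\sqrt{2m}\,\|\Delta\|_F .$$

**Proof.** (i) Every row is a linear combination of the monomials of degree at most $m$ in $f_{0t}$.

(ii) Project $\Delta$ off the row and column spaces of $M^0$ to obtain $\Delta_2$, and put $\Delta_1=\Delta-\Delta_2$. Then $\operatorname{rank}\Delta_1\le2m$, $\|\Delta_1\|_F\le\|\Delta\|_F$, and $\|M^0+\Delta_2\|_*=\|M^0\|_*+\|\Delta_2\|_*$. By the triangle inequality, the left side is at most $2\|\Delta_1\|_*$. ∎

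**Proof of Lemma 1.** Draw $u_\theta$ from the common marginal. Then draw $u_\pi$ in each cell from its conditional distribution given $u_\theta$. This produces a random admissible array whose label in cell $(i,t)$ has law $(Z^u_{it})_u$. Apply Assumption 2 to this array and average. The last inequality is Jensen's. ∎

## B Proof of Theorem 1

Let $M_k^0=[\phi_k(\eta_{0,it})]$, $\Delta_k=M_k(\hat Z)-M_k^0$ and $S=S(\hat Z)$. Let $J_0$ be the penalty (3.2) evaluated at the matrices $M_k^0$.

**Step 1: Moment errors.** On $H$ we have $|\phi_k|\le1$. Markov's inequality for polynomials gives $|\phi_k(u)-\phi_k(u')|\le|k|^2\|u-u'\|$. Jensen's inequality in each cell then yields
$$\|\Delta_k\|_F\le|k|^2\sqrt{NT}\,S.\tag{B.1}$$

**Step 2: Discretization.** Let $Z^*$ put mass one on the label obtained by rounding $\eta_{0,it}$ down to the grid. This label is within $\sqrt d/n$ of $\eta_{0,it}$, and $Z^*\in\mathcal Z$. The loss is $LA$-Lipschitz, and $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$. Hence
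$$\mathcal L(Z^*)\le\mathcal L_{NT}(\eta_0)+LA\sqrt d/n,\qquad J(Z^*)\le J_0+A\sqrt{d/n}.$$
Since $\nu\gtrsim n^{-1/2}$, near-optimality of $\hat Z$ gives
$$\mathcal L(\hat Z)-\mathcal L_{NT}(\eta_0)\le\nu\{J_0-J(\hat Z)\}+C\nu^2.\tag{B.2}$$

**Step 3: Noise.** Let $\Xi_k=[a_k(W_{it})-\mathbb Ea_k(W_{it})]$. Then
$$\mathcal L(\hat Z)-\mathcal L_{NT}(\eta_0)=\mathcal E(\hat Z)+\frac1{NT}\sum_{k\ne0}\langle\Xi_k,\Delta_k\rangle .$$
The terms with $|k|>\sqrt n$ contribute at most $4L\sum_{|k|>\sqrt n}\omega_k\le4LA/n$ in absolute value. There are $O(n^{d/2})$ other terms. For $c_0$ large, Lemma A.1 and a union bound give $\|\Xi_k\|\le\nu\omega_k\sqrt{NT}$ for all of them, with high probability.

**Step 4: Conclusion.** Combine this bound with (B.2), Lemma 1 and trace duality. Then apply Lemma A.2 and (B.1):
$$\begin{aligned}
\underline c\,S^2&\le\frac\nu{\sqrt{NT}}\sum_{1\le|k|\le\sqrt n}\omega_k\Big(\|\Delta_k\|_*+\|M_k^0\|_*-\|M_k(\hat Z)\|_*\Big)+C\nu^2\\
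&\le2\sqrt2\,A\nu S+C\nu^2 .
\end{aligned}$$
Therefore $\rho(\hat\eta,\eta_0)\le S\lesssim\nu$. ∎

## C Proof of Theorem 2

In Step 3 of the algorithm, $\|\Lambda\|_F\le\sqrt{qNT}$ and the entries of $F$ and $\bar\theta$ lie in $[-1,1]$. All centers therefore belong to a deterministic set $\Gamma$ with
$$\log|\Gamma|\lesssim(N+T)\log(NT).$$
Rounding changes the center by $O((NT)^{-1/2})$ in $\rho$. Since $\operatorname{rank}\Pi_0\le R$, a best rank-$R$ approximation of $\bar\Pi$ is within $2\|\bar\Pi-\Pi_0\|_F$ of $\Pi_0$. Writing $\rho_m=\rho(\gamma^{(m)},\eta_0)$, we obtain for large $n$
$$\rho_{m+1}\le2S(\hat Z)+\tau,\qquad\rho_m\le4\sqrt d+1,\tag{C.1}$$
where $\hat Z$ is the solution at center $\gamma^{(m)}$.

For a fixed center, let $\Xi^u$ have entries $\ell(W_{it};\eta_{it}(u))-\ell(W_{it};\eta_{it}(0))$ minus their expectations. Define
$$V_\gamma(Z)=\frac1{NT}\sum_u\langle\Xi^u,Z^u\rangle .$$
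Then $\mathcal L(Z)-\mathcal E(Z)-V_\gamma(Z)$ does not depend on $Z$.

**Lemma C.1.** *There is $C_1$ such that, with high probability, $|V_\gamma(Z)|\le C_1\tau\{J(Z)+\tau\}$ for all $\gamma\in\Gamma$ and $Z\in\mathcal Z$.*

**Proof.** Fix $\gamma$ and keep only the blocks of one parity. Projection onto $H$ is nonexpansive, so
$$\Xi^0=0,\qquad|\Xi^u_{it}|\le4B,\qquad\mathbb E(\Xi^u_{it})^2\le B^2\|u\|^{2\alpha}.$$
For $u\ne0$ and large $n$ we also have $\|u\|^\alpha\ge\tau$.

Apply (A.2) to the block-diagonal matrix with blocks $\|u\|^{-\alpha}\Xi^u$, $u\neq0$. It has one independent summand for each row and time block, of norm at most $4B\sqrt b/\tau$. The left variance matrix is diagonal with entries at most $B^2T$. The right variance matrix is block diagonal, and each block has trace at most $B^2Nb$. The logarithm of the dimension is $O(\log(NT))$. Hence
$$\frac1{\sqrt{NT}}\,\mathbb E\max_{u\ne0}\frac{\|\Xi^u\|}{\|u\|^\alpha}\lesssim\sqrt{\frac{b\log(NT)}n}+\frac{\sqrt b\log(NT)}{\tau\sqrt{NT}}\lesssim\tau .$$
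By trace duality, $\mathbb E\sup_{J(Z)\le s}|V_\gamma(Z)|\lesssim\tau s$.

Next, $V_\gamma(Z)$ is a sum of independent block contributions, each bounded by $4Bb/(NT)$. By the Cauchy–Schwarz and Minkowski inequalities, their variances sum to at most
$$\frac{bB^2}{(NT)^2}\Big\|\sum_u\|u\|^\alpha Z^u\Big\|_F^2\le\frac{bB^2J(Z)^2}{NT}.$$
Use (A.1) with $x=C(N+T)\log(NT)$, so that $bx/(NT)\lesssim\tau^2$. With probability at least $1-e^{-x}$,
$$\sup_{J(Z)\le s}|V_\gamma(Z)|\lesssim\tau s+\tau^2 .$$

On $\mathcal Z$, the penalty is bounded by a polynomial in $NT$. So $O(\log(NT))$ values $s=2^j\tau$, $j\ge0$, cover its range. A union bound over these values, the set $\Gamma$ and both parities finishes the proof. ∎

**Lemma C.2.** *Let $\gamma=(\theta_\gamma,\Pi_\gamma)$ have $\operatorname{rank}\Pi_\gamma\le R$ and $\rho:=\rho(\gamma,\eta_0)\le4\sqrt d+1$. For large $n$ there is $Z^*\in\mathcal Z$ with*
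$$S(Z^*)\le C_2(\delta\rho+\tau),\qquad J(Z^*)\le C_\delta\log(NT)(\rho+\tau)^\alpha,$$
*where $C_2$ depends only on $R$ and $d$.*

**Proof.** **Step 1: Quantize the factors.** By the singular value decomposition, $\pi_{0,it}-\pi_{\gamma,it}=A_iv_t$, where $A_i\in\mathbb R^{q\times2R}$, $v_t\in\mathbb R^{2R}$, and
$$\frac1N\sum_i\|A_i\|_F^2\le\rho^2,\qquad\frac1T\sum_t\|v_t\|^2\le2R .$$

In a Euclidean space of fixed dimension, take a $(\delta2^{j-1}\tau)$-net of the ball of radius $2^j\tau$ for each $j\ge0$ with $2^j\tau\le2NT$. The union of these nets has at most $Q\le C_\delta\log(NT)$ points. It approximates each $v$ with $\|v\|\le NT$ to within $\delta(\|v\|+\tau)$.

Let $\tilde A_i$ and $\tilde v_t$ be such approximations. Then
$$\|\tilde A_i\tilde v_t-A_iv_t\|\le3\delta(\|A_i\|_F+\tau)(\|v_t\|+\tau).$$
The root mean square of the right side over cells is at most $3\delta(\rho+\tau)(\sqrt{2R}+1)$.

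**Step 2: Choose labels.** Put $z_{it}=(\theta_0-\theta_\gamma,\tilde A_i\tilde v_t)$. Its coordinates are $O(\sqrt{NT})$. Round each coordinate toward zero into $G$, and call the result $u^*_{it}$. Then
$$\|u^*_{it}\|\le\|z_{it}\|,\qquad\|u^*_{it}-z_{it}\|\le\delta\|z_{it}\|+\sqrt d\,\tau .$$
Let $Z^*$ put mass one on $u^*_{it}$. Its $\theta$-label is constant, so $Z^*\in\mathcal Z$. The root mean square of $z_{it}$ is at most $C(\rho+\tau)$. The bound on $S(Z^*)$ follows from the triangle inequality, because projection onto $H$ is nonexpansive and fixes $\eta_{0,it}$.

**Step 3: Bound the penalty.** The label $u^*_{it}$ depends only on $(\tilde A_i,\tilde v_t)$. It therefore takes a constant value $u_P$ on each of at most $Q^2$ rectangles $P$ that partition the panel. The indicator matrix of $P$ has nuclear norm $\sqrt{|P|}$. By the triangle, Cauchy–Schwarz and Jensen inequalities,
$$J(Z^*)\le\sum_P\|u_P\|^\alpha\sqrt{\frac{|P|}{NT}}\le Q\Big(\frac1{NT}\sum_{i,t}\|u^*_{it}\|^{2\alpha}\Big)^{1/2}\le CQ(\rho+\tau)^\alpha.\qquad∎$$

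**Proof of Theorem 2.** Take $c_0=C_1$ and work on the event of Lemma C.1. In round $m$, compare $\hat Z$ with the point $Z^*$ of Lemma C.2. Since $\nu\ge C_1\tau$ and $1/n\le\tau^2$,
$$\mathcal E(\hat Z)\le\mathcal E(Z^*)+2\nu J(Z^*)+(2C_1+1)\tau^2 .$$
Put $\zeta=\tau\log(NT)$, which tends to zero. Lemma 1, Lemma C.2 and (C.1) give
$$\rho_{m+1}^2\le C_3\delta^2\rho_m^2+C\{\zeta(\rho_m+\tau)^\alpha+\tau^2\},$$
where $C_3=16\,\overline c\,C_2^2/\underline c$ does not depend on $\delta$.

Choose $\delta_0<1$ with $C_3\delta_0^2\le1/4$. Young's inequality gives
$$C\zeta(\rho_m+\tau)^\alpha\le\tfrac18(\rho_m+\tau)^2+C'\zeta^{2/(2-\alpha)} .$$
Also $\tau^2\le\zeta^{2/(2-\alpha)}$ for large $n$. Hence
$$\rho_{m+1}^2\le\tfrac12\rho_m^2+C''\zeta^{2/(2-\alpha)} .$$
After $\lceil\log_2n\rceil$ rounds, the squared error is at most $d/n+2C''\zeta^{2/(2-\alpha)}$. Finally, $\zeta^2=\log^4(NT)/n$. ∎

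## D Proof of Theorem 3

**Part (i).** If the floor defining $K$ is zero, the claim follows from $\rho^2\le4d$. Assume it is positive.

In cell $(i,t)$, let $Z^*$ be the law of the label with independent coordinates $2B_j/K-1$, where $B_j$ is binomial with parameters $K$ and $(1+\eta_{0,it,j})/2$. Then $Z^*\in\mathcal Z$ and $S^2(Z^*)\le d/K$.

For each $u$, the entry $Z^{*u}_{it}$ is a fixed polynomial in $\pi_{0,it}$ of degree at most $qK$. By Lemma A.2,
$$\operatorname{rank}Z^{*u}\le(R+1)^{qK}\le\sqrt n .$$
Since $\sum_u\|Z^{*u}\|_F^2\le NT$, it follows that $J(Z^*)\le n^{1/4}(K+1)^{d/2}$.

By Lemma A.1, with high probability the centered loss matrix of every label has norm at most $\tau\sqrt{NT}$. Near-optimality of $\hat Z$ and Lemma 1 then give
$$\underline c\,S^2(\hat Z)\le\mathcal E(Z^*)+2\tau J(Z^*)+\frac1n\le\frac{\overline c\,d}K+2\tau n^{1/4}(K+1)^{d/2}+\frac1n .$$
The first term is $O(\log(R+1)/\log n)$. The others are $o(1/\log n)$, because $K\le\log n$. ∎

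**Part (ii).** Choose a multiple $k$ of four such that Hypothesis SP applies with $a=1/\kappa$ and $s=k-1$.

**Step 1: The model.** Take $p=0$ and $q=1$. Put $\varpi=k\arccos0$ and
$$g(\pi)=\tfrac12\big(\pi\cos\varpi\pi,\ \pi\sin\varpi\pi,\ \sin\varpi\pi\big),\qquad\pi\in[-1,1].$$
Let $X_{it}$ be uniform on $\{1,2,3\}$. Let $Y_{it}\in\{\pm1\}$ have conditional mean $g_{X_{it}}(\pi_{0,it})$. All choice probabilities lie in $[1/4,3/4]$. The negative log-likelihood is therefore bounded and analytic, and the excess risk of a cell is comparable to $\|g(\pi)-g(\pi_{0,it})\|^2$.

The first two coordinates of $g$ give $\|g'\|\ge1/2$, and they determine $|\pi|$. If $g(\pi)=g(-\pi)$ with $\pi\ne0$, the first coordinate forces $\cos\varpi\pi=0$ and the third forces $\sin\varpi\pi=0$. This is impossible, so $g$ is injective. Compactness now gives $\|g(\pi)-g(\pi')\|\asymp|\pi-\pi'|$, which verifies Assumption 2.

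Suppose $D$ has $k$ elements, $x$ is a sign vector, and $\pi=k^{-1}\sum_{j\in D}x_j$. Then $\cos\varpi\pi=\chi_D(x)$ and $\sin\varpi\pi=0$, so
$$g(\pi)=\big(\tfrac12\pi\chi_D(x),\,0,\,0\big).\tag{D.1}$$

**Step 2: Embed a parity instance.** Take $n=\lceil r^{1/\kappa}\rceil$ pairs $(D_t,y_t)$. Add a uniformly chosen new index to each $D_t$, obtaining a $k$-set $D_t^+$. Put $f_t=1_{D_t^+}/k$, and let $F$ have rows $f_t'$.

Choose a row $i^*$ uniformly. Simulate every other row from the model with $\pi_{0,it}=\lambda_i'f_t$, using independent uniform $\lambda_i\in\{\pm1\}^r$. In row $i^*$, draw $X_{i^*t}$ uniformly. Set $Y_{i^*t}=y_t$ if $X_{i^*t}=1$, and use a fair sign otherwise.

Under the alternative, condition on $x$ and the sets $D_t^+$. The added indices are then independent and uniform within these sets. Hence the $y_t$ are independent with means $\tfrac12\chi_{D_t^+}(x)\,x'f_t$. By (D.1), row $i^*$ follows the model with $\lambda_{i^*}=x$.

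The whole panel therefore follows the model, with rank at most $r\le n^\kappa$. Moreover, $i^*$ is independent of the panel and its parameters.

**Step 3: Build a test.** Suppose a polynomial-time estimator satisfies (4.1), and let $\hat\pi$ be row $i^*$ of its output. Under the alternative, $\mathbb E\|\hat\pi-Fx\|^2=o(n)$.

Direct calculation gives $\|f_t\|^2=1/k$ and, for $r\ge2k$,
$$\mathbb Ef_tf_t'\succeq\frac{r-k}{kr(r-1)}I\succeq\frac{I}{2kr}.$$
The matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives $F'F\succeq nI/(4kr)$ except with probability $re^{-n/(16r)}\to0$. By the scalar Chernoff bound, with probability tending to one, each index lies in at most $2kn/r$ of the sets $D_t^+$.

Let $\tilde x$ be a least squares coefficient vector of $\hat\pi$ on $F$, and let $\hat x$ be its vector of signs. Then $\|\tilde x-x\|^2=o_p(r)$, so $\hat x$ and $x$ differ in $o_p(r)$ coordinates. These coordinates affect $o_p(n)$ of the parities. Thus, under the alternative,
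$$\frac1n\sum_ty_t\chi_{D_t}(\hat x)\to_p\frac12 .$$
Under the null, the probability that *any* sign vector makes this average exceed $1/4$ is at most $2^re^{-n/32}\to0$. Thresholding at $1/4$ gives a test that contradicts Hypothesis SP.

**Step 4: The penalized global minimizer.** For any $\Pi_0$ in (4.1), $\|\Pi_0\|_*\le n^{1+\kappa/2}$. Comparing objective values in (2.1) gives $\|\hat\Pi\|_*\le Cn/\nu$. The same ball contains $\Pi_0$.

The loss is Lipschitz and is constant at $\pi=0$. An $n\times n$ matrix of independent signs has expected norm $O(\sqrt n)$. Symmetrization, contraction and trace duality therefore bound the expected supremum of $|\mathcal L_{NT}-\mathbb E\mathcal L_{NT}|$ on this ball by $C/(\nu\sqrt n)$. Consequently,
$$\underline c\,\mathbb E\rho^2\le\nu n^{\kappa/2}+\frac C{\nu\sqrt n}\lesssim n^{-(1-\kappa)/4}.\qquad∎$$

## E Proofs of the Propositions

**Proof of Proposition 1.** The losses are bounded. It suffices to verify Assumption 2 cell by cell.

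*Example 1.* Write $P(x;\eta)$ for the choice probability, an integral of $\Psi(\pi+x'\beta)$ against a Gaussian density. For bounded $x$, it is analytic and uniformly bounded on a complex neighborhood of the box. On the box it is bounded away from zero and one. The loss is thus analytic and bounded on a smaller neighborhood, which gives Assumption 3. The excess risk is comparable to $\mathbb E\{P(X;\eta)-P(X;\eta_0)\}^2$, and the upper bound follows.

For the lower bound we use derivatives at the origin, as in Fox et al. (2012). Take $x$ in the open ball with $m=x'\bar\beta\ne0$, and put $v=x'\Sigma x>0$. The function $s\mapsto P(sx;\eta)$ is smooth on $\mathbb R$ and analytic on $(0,\infty)$. Its values near $s=1$ therefore determine its derivatives of orders zero to three at $s=0$:
$$\Psi(\pi),\qquad\Psi'(\pi)m,\qquad\Psi''(\pi)(m^2+v),\qquad\Psi'''(\pi)(m^3+3mv).\tag{E.1}$$
Since $\Psi''$ and $\Psi'''$ have no common zero, these determine $\pi$, $m$ and $v$. As $x$ varies over an open set, they determine $\eta$.

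Likewise, suppose a directional derivative of $P$ in $\eta$ vanishes on the ball. Then the same derivative of each term in (E.1) vanishes. This forces successively $\dot\pi=0$, $\dot m=0$ and $\dot v=0$, so the direction is zero.

Thus $\eta\mapsto P(\cdot;\eta)$ is injective, with injective derivative, as a map into $L^2$ of the ball. It follows that $\|P(\cdot;\eta)-P(\cdot;\eta')\|_{L^2}\ge c\|\eta-\eta'\|$, uniformly over bounded ball centers. Otherwise, a convergent subsequence of centers, parameter pairs and normalized differences would contradict one of the two injectivity statements.

*Example 2.* Let $V^\circ$ be the index at a candidate parameter, and let $F_\varepsilon$ be the conditional distribution function of $\varepsilon$. The conditional excess risk is
$$\int_{V\vee0}^{V^\circ\vee0}\{2F_\varepsilon(y-V)-1\}\,dy .$$
It lies between zero and $C(V^\circ-V)^2$. On $\{V\ge c\}$ it is at least a constant times $\min\{c,|V^\circ-V|\}^2$. Since the indices are bounded, this is at least a constant times $(V^\circ-V)^2$. The moment condition gives Assumption 2. The loss is Lipschitz, so $\alpha=1$.

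*Example 3.* The excess risk is the expectation of $|2\mathrm P(Y=1\mid X)-1|$ on the event that $V$ and $V^\circ$ have different signs. Given $X_2$, this event is an interval of length $|V^\circ-V|$ with an endpoint at $V=0$. The excess risk is therefore comparable to $\mathbb E(V^\circ-V)^2$, which gives Assumption 2. Any two parameters classify differently with probability at most $C\|\eta-\eta'\|$, so $\alpha=1/2$. ∎

**Proof of Proposition 2.** This is a standard hypercube argument. Suppose $n=N$; otherwise exchange rows and columns. Fix $\theta$, and set $\pi_{0,it}=h\sigma_t$ for $\sigma\in\{\pm1\}^T$. Changing one sign changes $n$ cells. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the worst-case risk is at least $ch^2$ if each such change has Kullback–Leibler divergence at most one.

In Example 1 with identically distributed regressors, the divergence is at most $Cnh^2$. Take $h=cn^{-1/2}$.

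In Example 3, omit $X_2$, let $X_1$ be uniform on $[-2,2]$, and set
$$\mathrm P(Y_{it}=1\mid X_1=x)=\tfrac12+\tfrac18g_{\sigma_t}(x).$$
Here $g_\sigma(x)=x$ for $|x|\ge2h$, $g_\sigma(-\sigma h)=0$, and $g_\sigma$ is linear on the two intervening intervals. Then $g_\sigma(x)/(x+\sigma h)\in[2/3,2]$, so the conditions of the example hold with fixed constants. The functions $g_1$ and $g_{-1}$ differ by $O(h)$ on an interval of length $4h$, so the divergence is at most $Cnh^3$. Take $h=cn^{-1/3}$. ∎
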